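# Damped Newton recentering after p central cuts can take p log p steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goffin and Vial proved that $O(p\log(p+1))$ damped Newton steps, started on their optimal restoration direction, recover the analytic center of a polytope after $p$ central cuts have been added. We show that this order is attained, logarithm included. For every large $p$ we construct a polytope in $\mathbb R^3$ and $p$ central cuts on which the dual Newton method needs $\Omega(p\log p)$ steps. The bound holds for the classical damped step, for exact line search over a bounded range of step sizes, and for safeguarded backtracking.

The same order is attained by the primal Newton method with step sizes at most one, in higher dimension. It is also attained by the dual method at the second iteration of the analytic center cutting plane method in $\mathbb R^4$, after a very large first batch of cuts. The primal-dual scaling is not covered.

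**Keywords** Analytic center, Cutting plane method, Multiple cuts, Damped Newton method, Lower bound.

## 1 Introduction

The analytic center cutting plane method (ACCPM) queries an oracle at the analytic center of a polytope, adds the cuts it receives, and computes the center of the smaller polytope. After one central cut, $O(1)$ Newton steps suffice [3]. Ye [11] treated $p$ simultaneous central cuts, using a direction of Mitchell and Todd [6]. Goffin and Vial [4] chose the direction that maximizes the product of the new slacks over Dikin's ellipsoid. They showed that $O(p\log(p+1))$ damped Newton steps then suffice, whatever the data. The same order appears in [5] and in special cases of [7].

This estimate divides an initial potential gap of order $p\log p$ by a constant gain per step. One may well suspect it of being pessimistic. The starting point is chosen with care, and a Newton step far from the center usually gains much more than a constant.

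We know of no published lower bound for this recentering problem. The closest result is that of Powell [8], who showed on a polygon with many sides that Karmarkar's algorithm can need a number of iterations proportional to the number of constraints. Todd and Ye [10] obtained a cube-root lower bound for long-step primal-dual methods. The exponential bounds of [1] concern path following over an enormous range of duality gaps, and do not apply when the potential gap is $O(p\log p)$.

We prove that the estimate of [4] is exact for the dual and the primal Newton methods, under the step size conditions of Section 2.2 and, in the primal case, for step sizes at most one. In our examples the old center is exact and so is the restoration direction. After $cp\log p$ steps the gap is still of order $p\log p$.

From Powell we borrow the idea of making the iterates creep along a polygon, a bounded number of sides at a time. Two new difficulties arise. First, we cannot choose the starting point, which lies in Dikin's ellipsoid at the old center. Second, the iterates must pass $p\log p$ sides, although only $O(p)$ old slacks can change by a factor of two between the two centers. Indeed, the ratios $\zeta_j$ of these slacks satisfy $\sum_j(\zeta_j+1/\zeta_j-2)=p$.

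We meet the first difficulty by making the sides shorter as one moves away from the old center. For the second we add another polygon, very close in shape to the first, and let the cut measure the difference between the two. This difference grows exponentially along the boundary. The new center lies in the interior, but the Newton steps keep the iterates too close to the boundary to move towards it.

## 2 Recentering after multiple cuts

### 2.1 Analytic center and restoration step

Let $\{y: s=c-A^Ty\ge0\}$ be a bounded polytope with nonempty interior and $m$ inequalities. Products and quotients of vectors are componentwise, and $e$ is the vector of ones. The analytic center $y^0$, with slack $s^0$, maximizes $\varphi_D=\sum_j\log s_j$.

We add $p$ central cuts $\gamma=-B^T(y-y^0)\ge0$. The new dual and primal potentials are
$$\tilde\varphi_D=\varphi_D+\sum_{j=1}^p\log\gamma_j,\qquad \tilde\varphi_P=-x^Ts^0+\sum_{j=1}^m\log x_j+\sum_{j=1}^p\log\beta_j,$$
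where $Ax+B\beta=0$. We write $\tilde s=(s,\gamma)$ and $\tilde x=(x,\beta)$. The *gap* of a point is the maximum of its potential minus the value at that point.

The optimal dual restoration direction of [4] maximizes $\sum\log\gamma_j$ subject to $\|\Delta s/s^0\|\le1$. The primal one maximizes $\sum\log\beta_j$ subject to $A\Delta x+B\beta=0$ and $\|s^0\Delta x\|\le1$. The *restoration point* is reached by a step $\alpha_0\in(0,1)$ along this direction, from $y^0$ or from $(1/s^0,0)$.

Let $q$ be the Newton direction for the new potential in relative form, that is, $q=\Delta\tilde s/\tilde s$ or $q=\Delta\tilde x/\tilde x$. Put $\lambda=\|q\|$. In the dual case $q$ is the orthogonal projection of $e$ on the space of relative slack changes, so $\lambda\le\sqrt{m+p}$. In both cases a step of size $\alpha$ changes the potential by
$$\alpha\lambda^2-\sum_j\big(\alpha q_j-\log(1+\alpha q_j)\big).\tag{1}$$
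The method stops at a *$\theta$-center*, a point with $\lambda\le\theta$.

**Theorem 2.1** ([4], Corollary 3.2 and Section 5.1) *Fix $\alpha_0,\theta\in(0,1)$. The gap of the restoration point is $O(p\log(p+1))$, and the gap of a $\theta$-center is at most $\theta^2/(1-\theta^2)$. Any scheme that gains a fixed amount whenever $\lambda>\theta$ reaches a $\theta$-center in $O(p\log(p+1))$ steps.*

### 2.2 Step sizes

Fix $0<h\le1/2$. A superscript $+$ marks values after a step.

**Definition 2.2** *A run of the dual Newton method is $h$-admissible if it starts at the restoration point with $h\le\alpha_0\le1-h$, and*

- *(A1) every step size satisfies $h/(1+\lambda)\le\alpha\le1/h$;*
- *(A2) every step satisfies $\tilde s^+\ge h\tilde s/(1+\lambda)^2$;*
- *(A3) the potential never falls more than $1/h$ below its starting value.*

*For the primal method, replace $\tilde s$ by $\tilde x$.*

Within these limits the step sizes may be chosen with full knowledge of the data.

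**Lemma 2.3** *Each rule below satisfies (A1)–(A3) for some $h$ depending only on its parameters, and gains a fixed amount whenever $\lambda>\theta$:*

1. *the damped step $\alpha=1/(1+\lambda)$;*
2. *exact line search over $0<\alpha\le\bar\alpha$, for a constant $\bar\alpha\ge1$;*
3. *Armijo backtracking with constant at most $1/2$, started at the smaller of $1$ and a fixed fraction of the step to the boundary.*

**Proof** For $\alpha\le1/(1+\lambda)$, the quantity (1) is at least $\alpha\lambda^2-\alpha^2\lambda^2/(2(1-\alpha\lambda))\ge\alpha\lambda^2/2$, and $1+\alpha q_j\ge1/(1+\lambda)$. The step to the boundary is at least $1/\lambda$. This settles rules 1 and 3.

The derivative of (1) is $\lambda^2-\alpha\sum q_j^2/(1+\alpha q_j)$. It is positive for $\alpha<1/(1+\lambda)$, so rule 2 goes at least as far as rule 1 and gains at least as much. At the chosen step the derivative is nonnegative. Hence $\zeta=1+\alpha q_j$ satisfies $\zeta+1/\zeta-2\le\bar\alpha\lambda^2$, which gives (A2). ■

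## 3 The polytope and the cuts

### 3.1 Construction

Put $\kappa=h/4$ and $\eta=\kappa/54$. Let $\Lambda\ge1$ be a large constant, depending only on $h$. Given a large $p$, let $R$ be the large solution of
$$pT=\Lambda R^2,\qquad T=\tfrac1{400}\log R,$$
and put
$$\varepsilon=R^{-1/200},\qquad\delta=R^{-1/4}=\varepsilon^{50},\qquad M=p^8.$$
Then $e^T=\varepsilon^{-1/2}$. For large $p$ we have $R\le p\le R^2$ and $R^2\ge p\log p/(800\Lambda)$.

The constants implied by $O$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $h$. Up to and including Lemma 5.2 they are independent of the choice of $\Lambda$. The symbol $o$ refers to $p\to\infty$ with $h$ and $\Lambda$ fixed, uniformly over the points and steps considered. We always take $p$ sufficiently large.

The variable is $y=(t,u,v)$, and $y^0=(0,R^{-2},R^{-2})$. A superscript $0$ marks values at $y^0$.

*First family.* Define the density
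$$\rho(t)=\max\{R,\ \eta R^2t^4\}.$$
It equals $R$ for $|t|\le t_*=(\eta R)^{-1/4}$. The nodes $t_i$ are the points of $[-1,1]$ at which $\int_0^{t_i}\rho$ is an integer. They are symmetric about $t_0=0$. We impose
$$s_i=u-2t_it+t_i^2=(u-t^2)+(t_i-t)^2\ge0.$$
The function $\log\rho$ has Lipschitz constant at most $4R^{1/4}$. Within distance $O(1/R)$ of a point $t$, the density is therefore $(1+o(1))\rho(t)$, and the node spacing is $(1+o(1))/\rho(t)$.

*Second family.* Let
$$g(t)=\begin{cases}\varepsilon t+t^2,&t\le\varepsilon,\\ 2\varepsilon^2+3\varepsilon\,(e^{T(t-\varepsilon)}-1)/T,&t\ge\varepsilon,\end{cases}\qquad\psi(t)=t^2-g(t).$$
The function $\psi$ is continuously differentiable. It equals $-\varepsilon t$ for $t\le\varepsilon$, and $1\le\psi''\le2$ on $(\varepsilon,1]$. Direct computation gives
$$g'(t)\ge\varepsilon,\qquad g(t)/g'(t)\asymp\min\{t,1/T\}\qquad(0<t\le1).\tag{2}$$
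For the nodes $z_k=\varepsilon+k\delta\le1$, $k\ge0$, we impose
$$r_k=v-\psi(z_k)-\psi'(z_k)(t-z_k)\ge0.$$
In particular $r_0=v+\varepsilon t$.

*Closing inequality.* Let $\ell(y)=\sum_i(s_i/s_i^0-1)+\sum_k(r_k/r_k^0-1)$. We impose $M$ copies of
$$s_*=M-\ell(y)\ge0.$$
This bounds the polytope. It also makes the gradient of $\varphi_D$ vanish at $y^0$, so $y^0$ is the analytic center. There are $O(R^2)$ distinct inequalities.

*The cuts.* We add $p$ copies of the central cut
$$\gamma=u-v\ge0.$$

### 3.2 Sums over the nodes

**Lemma 3.1** *Let $0\le t\le1/2$, $\rho=\rho(t)$ and $d\ge1/\rho$. Then*
$$\sum_i\frac1{d^2+(t_i-t)^2}\le27\Big(\frac\rho d+\eta R^2\Big).\tag{3}$$
*If also $d\le1/2$, then*
$$\Big|\sum_{|t_i-t|>d}\frac1{t_i-t}\Big|\le2\rho+12R^2t.\tag{4}$$

**Proof** The number of nodes in a subinterval of $[-1,1]$ differs by at most one from the integral of the density over it. Let $f\ge0$ be a function whose superlevel sets are intervals. Integrating over the levels gives
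$$\Big|\sum_if(t_i)-\int_{-1}^1f(x)\rho(x)\,dx\Big|\le\sup f.$$
For (3), use $\rho(x)\le8\rho+8\eta R^2(x-t)^4$. The integral is at most $26\rho/d+10\eta R^2$, and $\sup f\le\rho/d$.

For (4), treat the two sides of $t$ separately. Passing to integrals costs at most $2\rho$. For $d<x\le1-t$ we have $|\rho(t+x)-\rho(t-x)|\le8R^2tx$, so the paired parts contribute at most $8R^2t$. The unpaired interval has length $2t$ and lies at distance at least $1/2$ from $t$. It contributes at most $4R^2t$. ■

## 4 Some properties of the Newton direction

### 4.1 The Newton equations

At an interior point of the new polytope, define
$$N_1=\sum_i\frac1{s_i},\quad Q_1=\sum_i\frac1{s_i^2},\quad\mu_1=\frac1{Q_1}\sum_i\frac{2t_i}{s_i^2},\quad W_1=\sum_i\frac{(2t_i-\mu_1)^2}{s_i^2}.$$
Define $N_2,Q_2,\mu_2,W_2$ in the same way from the slacks $r_k$ and the slopes $\psi'(z_k)$. Put $W=W_1+W_2$ and $G=\mu_1-\mu_2$.

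We have $s_0^0=r_0^0=R^{-2}$, and $r_k^0\ge\delta^2/2$ for $k\ge1$. With (3), this gives
$$R^2\le N_j^0\le28R^2\qquad(j=1,2).\tag{5}$$

Write the dual Newton direction as $\Delta u=\mu_1\Delta t+\nu_1$, $\Delta v=\mu_2\Delta t+\nu_2$. Then
$$\Delta s_i=\nu_1-(2t_i-\mu_1)\Delta t,\quad\Delta r_k=\nu_2-(\psi'(z_k)-\mu_2)\Delta t,\quad\Delta\gamma=G\Delta t+\nu_1-\nu_2,$$
and
$$\lambda^2=W\Delta t^2+Q_1\nu_1^2+Q_2\nu_2^2+p(\Delta\gamma/\gamma)^2+M(\Delta\ell/s_*)^2.\tag{6}$$

Introduce the multipliers
$$\tau=\frac p\gamma\Big(1-\frac{\Delta\gamma}\gamma\Big),\qquad\chi=\frac M{s_*}\Big(1+\frac{\Delta\ell}{s_*}\Big).$$
The vector $e-q$ is orthogonal to every relative slack change. Applying this to the directions $(0,1,0)$, $(0,0,1)$ and $(1,\mu_1,\mu_2)$ yields
$$Q_j\nu_j=N_j-F_j\quad(j=1,2),\qquad W\Delta t=\tau G-E,\tag{7}$$
where $F_1=\chi N_1^0-\tau$, $F_2=\chi N_2^0+\tau$, and
$$E=\sum_i(2t_i-\mu_1)\Big(\frac1{s_i}-\frac\chi{s_i^0}\Big)+\sum_k(\psi'(z_k)-\mu_2)\Big(\frac1{r_k}-\frac\chi{r_k^0}\Big).$$

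**Lemma 4.1** *After a step of size $\alpha$ to an interior point,*
$$N_1^+=N_1+\alpha(F_1-N_1)+\sum_i\frac{(\alpha\Delta s_i)^2}{s_i^2s_i^+},\tag{8}$$
*and likewise for $N_2$. Moreover,*
$$\frac1{N_j^+}\le\frac{1+\alpha}{N_j}-\frac{\alpha F_j}{N_j^2}.\tag{9}$$
*If $F_j>0$ and $\alpha\le1/h$, then*
$$N_j^+\ge\min\{N_j,\ hF_j/2\}.\tag{10}$$

**Proof** We have $\sum\Delta s_i/s_i^2=Q_1\nu_1=N_1-F_1$. Summing the identity
$$\frac1{s^+}=\frac1s-\frac{\alpha\Delta s}{s^2}+\frac{(\alpha\Delta s)^2}{s^2s^+}$$
gives (8). The Cauchy–Schwarz inequality $N_1^2\le N_1^+\sum s_i^+/s_i^2$ gives (9). The second family is treated identically. For (10), use (8) if $N_j\le F_j$ and (9) otherwise. ■

The last term of (8) is the one that will hold the iterates near the boundary.

### 4.2 Trapped points

**Definition 4.2** *An interior point of the new polytope is trapped if*

- *(T1) $t>0$ and $\gamma\ge h\varepsilon/(30R)$;*
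- *(T2) $N_1\ge\kappa\rho(t)^2$;*
- *(T3) $N_2\ge\max\{\kappa R^2,\ \rho(t)/g'(t)\}$;*
- *(T4) $N_2\le U(t):=R^2\varepsilon^{-13}\exp\big(\varepsilon^{-2}\max\{0,\varepsilon/2-t\}\big)$.*

In the rest of this section the point is trapped, $t\le1/2$, and $\rho$ stands for $\rho(t)$. We put $\sigma_1=u-t^2$ and $\sigma_2=v-\psi(t)$.

**Lemma 4.3** *We have*
$$|\sigma_1|\lesssim\rho^{-2},\qquad Q_1\asymp N_1^2,\qquad|\mu_1-2t|\lesssim1/\rho,\qquad\rho^2\lesssim W_1\lesssim N_1^2/\rho^2,$$
$$\Big|\sum_i(2t_i-\mu_1)/s_i\Big|\lesssim\sqrt{W_1}+R^2t.$$
*There are two reference nodes, one on each side of $\mu_1/2$, with $|2t_i-\mu_1|\asymp1/\rho$ and $s_i\lesssim\rho^{-2}$.*

**Proof** The node nearest to $t$ has positive slack, so $\sigma_1>-\rho^{-2}$. If $\sigma_1\ge\rho^{-2}$, then (T2) and (3) give $\kappa\rho^2\le27\rho/\sqrt{\sigma_1}+\kappa\rho^2/2$. In all cases $|\sigma_1|\le(\eta\rho)^{-2}$.

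Call a node *near* if $|t_i-t|\le4/(\eta\rho)$, and *far* otherwise. There are $O(1)$ near nodes, and their slacks are $O(\rho^{-2})$. In particular $Q_1\gtrsim\rho^4$. Far nodes have $s_i\asymp(t_i-t)^2$, and (3) gives
$$\sum_{\rm far}(t_i-t)^{-2}\lesssim\rho^2.\tag{11}$$
Thus $\sqrt{Q_1}\le N_1\lesssim\sqrt{Q_1}+\rho^2\lesssim\sqrt{Q_1}$. Also
$$W_1+Q_1(\mu_1-2t)^2=4\sum_i(t_i-t)^2/s_i^2\lesssim Q_1/\rho^2.$$
This proves the upper bounds on $W_1$ and $|\mu_1-2t|$. The reference nodes now exist because of the node spacing, and either of them shows that $W_1\gtrsim\rho^2$.

In the last sum of the statement, the near nodes contribute $O(\sqrt{W_1})$. A far node contributes $2/(t_i-t)+O(\rho^{-1}(t_i-t)^{-2})$. We conclude by (4) and (11). ■

**Lemma 4.4** *We have $\min_kr_k\le3/N_2$ and $Q_2\asymp N_2^2$. Also $|\sigma_2|\lesssim\delta^2$, and $|\sigma_2|\lesssim R^{-2}$ if $t\le\varepsilon$. Finally,*
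$$W_2\le\delta\rho^2,\qquad|\mu_2-\psi'(t)|\lesssim\sqrt\delta\,\rho/R^2,$$
*and $W_2\lesssim R^{0.26}$ if $t\le\varepsilon/2$.*

**Proof** Let $\hat t=\max\{t,\varepsilon\}$. Then $r_k\ge\sigma_2+(z_k-\hat t)^2/2$. If $t\le\varepsilon$, then $\sigma_2=r_0>0$. Otherwise the nearest node gives $\sigma_2>-\delta^2/4$.

Hence $r_k\ge\delta^2/4$, except for at most two nodes, which satisfy $|z_k-\hat t|<\delta$. The other nodes contribute $O(\delta^{-3})=o(N_2)$ to $N_2$. It follows that $\sigma_2\le\min r_k\le3/N_2$. This proves the claims on $Q_2$ and $\sigma_2$.

Now consider
$$V=\sum_k(\psi'(z_k)-\psi'(t))^2/r_k^2=W_2+Q_2(\mu_2-\psi'(t))^2.$$
If $t\le\varepsilon/2$, then $r_k\ge(\psi'(z_k)-\psi'(t))\varepsilon/2\ge0$. So $V\lesssim\varepsilon^{-2}\delta^{-1}=R^{0.26}$.

If $t>\varepsilon/2$, then (T4) and $\rho\gtrsim R^2\varepsilon^4$ give
$$V\lesssim\delta^2N_2^2+\delta^{-5}\lesssim\delta^2R^4\varepsilon^{-26}\lesssim\varepsilon^{16}\delta\rho^2.$$
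In both cases $V\le\delta\rho^2$. The remaining claims follow, since $Q_2\gtrsim R^4$. ■

**Lemma 4.5** *We have $t\gtrsim1/R$, $\gamma=(1+o(1))g(t)$, $G=(1+o(1))g'(t)$ and $\chi=1+o(1)$. The last term of (6) is $o(\lambda^2)$. Moreover,*
$$\rho^2\lesssim W\lesssim N_1^2/\rho^2,\qquad|E|\lesssim R^2t+\sqrt W.$$

**Proof** The claims on $\gamma$ and $t$ follow from $\gamma=g(t)+\sigma_1-\sigma_2$, (T1) and the two previous lemmas. These lemmas also give $G=g'(t)+O(\sqrt\delta)$ and the bounds on $W$.

All $s_i$ and $r_k$ are $O(1)$. By (5), $|\ell|\lesssim R^2$ and $|\Delta\ell|\lesssim R^2\lambda$. Since $\lambda\le\sqrt{m+p}\lesssim\sqrt M$, we get $\chi=1+o(1)$ and the claim on (6).

It remains to bound $E$. The part with $1/s_i$ was bounded in Lemma 4.3. By symmetry of the nodes, the part with $1/s_i^0$ equals $\chi\mu_1N_1^0=O(R^2t+\rho)$. The part with $1/r_k$ is $O(\sqrt{W_2/\delta})=O(\rho)$, by Cauchy–Schwarz. In the part with $1/r_k^0$, the terms $k\ge1$ add up to $O(\delta^{-3})=O(\rho)$. The term $k=0$ is $O(R^2|\psi'(\varepsilon)-\mu_2|)=O(R^2t+\rho)$. ■

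### 4.3 Size of the Newton direction

**Lemma 4.6**

1. *$-o(R^2)\le\tau\le o(W)$ and $|\tau|\lesssim p/\gamma$. If $t\ge\varepsilon^2$, then $\tau=(1+o(1))p/\gamma$.*
2. *$|\Delta t|\lesssim\min\{t,R^{-1/6}\}$ and $|\nu_1|\lesssim\rho^{-2}$.*
3. *$\lambda\lesssim p^{3/2}$. If $t\ge\varepsilon/4$, then $\lambda\lesssim\varepsilon^{-5}$.*
4. *If $N_1\le\rho^2$, $t\ge t_*/2$ and $\Lambda$ is large enough, then $(\rho\Delta t)^2\gtrsim\Lambda(1+\lambda)$.*

**Proof** Put
$$L=\gamma/G,\qquad D=\rho L,\qquad b=\gamma^2/p+1/Q_1+1/Q_2.$$
By (2), $L\asymp\min\{t,1/T\}$, so $D\gtrsim1$. Also $b=\gamma^2/p+O(R^{-4})$. Since $R^2/p=T/\Lambda$ and $G\gamma\gtrsim\varepsilon^2/R$,
$$bR^2\lesssim G\gamma/\Lambda.\tag{12}$$

Eliminate $\nu_1$ and $\nu_2$ from the definition of $\tau$ by means of (7). This gives $b\tau+G\Delta t=\hat\gamma$, where
$$\hat\gamma=\gamma-\frac{N_1-\chi N_1^0}{Q_1}+\frac{N_2-\chi N_2^0}{Q_2}=\gamma+O(R^{-2})=(1+o(1))\gamma.$$
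With the last equation of (7), we obtain
$$\tau=\frac{W\hat\gamma+GE}{G^2+bW},\qquad\Delta t=\frac{G\hat\gamma-bE}{G^2+bW}.\tag{13}$$

*Part 1.* Suppose $t\le\varepsilon^2$. Then $L\asymp t\gtrsim1/R$, so $|E|\lesssim R\sqrt W\,L$. The numerator of $\tau$ is thus $W\gamma\,(1+o(1)+O(R/\sqrt W))$. Hence $|\tau|\lesssim WL/G\lesssim\varepsilon W$, and $\tau$ can be negative only if $W\lesssim R^2$.

Suppose $t\ge\varepsilon^2$. Then $L\gtrsim\varepsilon^2$, $\gamma\gtrsim\varepsilon^3$ and $W\gtrsim R^4\varepsilon^{16}$. It follows that $G|E|=o(W\gamma)$, $G^2=o(bW)$ and $b=(1+o(1))\gamma^2/p$. Therefore $\tau=(1+o(1))p/\gamma=o(W)$.

In both cases
$$\frac{|\tau|G}\rho\lesssim X:=\frac{GW\gamma}{\rho\,(G^2+bW)}\le\frac pD,\tag{14}$$
which also gives $|\tau|\lesssim p/\gamma$.

*Part 2.* By (12), (13) and the bound on $E$,
$$|\Delta t|\lesssim\frac{G\gamma}{G^2+bW}+\frac1{\sqrt W}\lesssim\min\Big\{L,\frac p{L\rho^2}\Big\}+\frac1\rho.\tag{15}$$
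This is $O(t)$. If $t\ge R^{-1/6}$, then $L\gtrsim R^{-1/6}$ and $\rho\gtrsim R^{4/3}$, so it is $O(R^{-1/2})$. Finally, (7) gives $|\nu_1|\lesssim(N_1+W)/N_1^2\lesssim\rho^{-2}$.

*Part 3.* Both $N_1$ and $N_2$ are $\gtrsim\rho/G$, by (T2) and (T3). So (7), (14) and (15) show that $\sqrt{Q_j}\,|\nu_j|$ and $\sqrt W|\Delta t|$ are $O(1+X)$. Consequently $|\Delta\gamma|\lesssim(1+X)G/\rho$, and (6) gives
$$1+\lambda\lesssim(1+X)(1+\sqrt p/D).\tag{16}$$
Now use $X\le p/D$, with $D\gtrsim1$ in general and $D\gtrsim R^2\varepsilon^5$ for $t\ge\varepsilon/4$.

*Part 4.* Here $W\asymp\rho^2$, $b\asymp\gamma^2/p$ and $|E|\lesssim R^2$. For $\Lambda$ large, (12) makes $b|E|\le G\gamma/2$. Hence
$$\rho\Delta t\asymp X\asymp\min\{D,p/D\}.$$
We have $R^{3/4}\lesssim D\lesssim R^2/T=p/\Lambda$, so $X\gtrsim1$. By (16),
$$\frac{(\rho\Delta t)^2}{1+\lambda}\gtrsim\frac X{1+\sqrt p/D}\gtrsim\min\Big\{\frac{D^2}{\sqrt p},\frac pD\Big\}\gtrsim\Lambda.\qquad■$$

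## 5 Worst-case analysis

### 5.1 The iterates remain trapped

**Lemma 5.1** *If $h\le\alpha_0\le1-h$, the restoration point is trapped. It satisfies $t\le1/R$ and $\gamma\ge h\varepsilon/(15R)$.*

**Proof** The restoration direction maximizes $\gamma$ over Dikin's ellipsoid. The direction $(1,0,-\varepsilon)$ increases $\gamma$ at rate $\varepsilon$. Its squared local norm at $y^0$ is at most
$$4N_1^0+O(\varepsilon^{-2}\delta^{-1})+O(R^4/M)\le(15R)^2.$$
This proves the bound on $\gamma$.

Every old slack lies between $h$ and $2$ times its value at $y^0$. Hence $N_j^0/2\le N_j\le N_j^0/h$. The slacks of the nodes $\pm1/R$ lie in $(0,4R^{-2})$ and differ by $4|t|/R$, so $|t|\le1/R$. From $r_0>0$ and $u=s_0\le2R^{-2}$ we get $\gamma<2R^{-2}+\varepsilon t$, so $t>0$. Conditions (T2)–(T4) now follow from (5). ■

**Lemma 5.2** *Let $\Lambda$ be large enough in terms of $h$. Suppose that an iterate of an $h$-admissible dual run is trapped and has $t\le1/2$. Then the next iterate is trapped, and $|t^+-t|\lesssim1/\rho(t)$.*

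**Proof** The slacks of the two reference nodes are $O(\rho^{-2})$, and so is $\alpha\nu_1$. Both slacks remain positive, which forces
$$|t^+-t|=\alpha|\Delta t|\lesssim1/\rho.$$
In particular their new slacks are $O(\rho^{-2})$, and $\rho(t^+)=(1+o(1))\rho$.

*Condition (T1).* The old potential never exceeds $\varphi_D(y^0)$. At the restoration point it is at least $\varphi_D(y^0)+\alpha_0+\log(1-\alpha_0)$. By (A3), $p\log\gamma$ therefore never falls more than $O(1)$ below its starting value. Lemma 5.1 gives $\gamma^+\ge h\varepsilon/(30R)$.

If $t^+\le0$, then $t=O(1/R)$, and $u^+=u+\alpha\nu_1+\mu_1(t^+-t)=O(R^{-2})$. This contradicts $\gamma^+<u^+ +\varepsilon t^+$.

*Condition (T2).* There are three cases.

(i) Let $N_1\ge\rho^2$. We have $-F_1\le\tau\le o(N_1^2/\rho^2)$. So (9) gives $1/N_1^+\le(2/h+o(1))/\rho^2$. This suffices, since $\kappa=h/4$.

(ii) Let $N_1\le\rho^2$ and $t\le t_*/2$. Then $\rho(t^+)=\rho=R$ and $W\asymp R^2$, so $F_1\ge R^2/2$. We conclude by (10).

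(iii) Let $N_1\le\rho^2$ and $t\ge t_*/2$. At least one reference node has $|\Delta s_i|\gtrsim|\Delta t|/\rho$. Its term in (8) is $\gtrsim\alpha^2\rho^4\Delta t^2$. By (A1) and part 4 of Lemma 4.6, this is $\gtrsim\alpha\Lambda\rho^2$. Since $N_1-F_1\lesssim\rho^2$,
$$N_1^+\ge\kappa\rho^2+\alpha\rho^2(c_1\Lambda-c_2),$$
where $c_1,c_2>0$ depend only on $h$. On the other hand, $|\Delta t|\lesssim t$ gives
$$\rho(t^+)^2\le\rho^2(1+\alpha|\Delta t|/t)^8\le\rho^2(1+O(\alpha)).$$
Condition (T2) follows if $\Lambda$ is large enough.

*Condition (T3).* Part 1 of Lemma 4.6 gives $F_2\ge R^2/2$. So $N_2^+\ge\kappa R^2$, by (10). If $t<\varepsilon$, then $\rho(t^+)/g'(t^+)=o(R^2)$ and we are done.

Let $t\ge\varepsilon$. On $[\varepsilon/2,1]$ the function $\log(\rho/g')$ has Lipschitz constant $O(1/\varepsilon)$. It therefore changes by $O(\alpha R^{-1/6}/\varepsilon)=o(\alpha)$ during the step. Moreover,
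$$F_2\ge\tau\gtrsim pT/g'(t)\ge\Lambda\rho/g'(t).$$
If $N_2\ge F_2/2$, then (10) gives $N_2^+\ge hF_2/2\ge2\rho/g'(t)$ for $\Lambda$ large. Otherwise (8) gives $N_2^+\ge(1+\alpha)N_2$. Either bound suffices.

*Condition (T4).* Suppose first that $N_2\le2F_2$. By (A2),
$$N_2^+\lesssim(1+\lambda)^2(R^2+p/\gamma).$$
For $t\ge\varepsilon/4$ this is $O(R^2\varepsilon^{-12})$, which is less than $U(t^+)$. For $t<\varepsilon/4$ it is polynomial in $R$, whereas $U(t^+)\ge\exp(1/(5\varepsilon))$.

Suppose now that $N_2>2F_2$. Then (7) gives $\nu_2\ge1/(2N_2)$. We claim that $\sqrt{W_2}\,|\Delta t|=o(1)$. For $t\le\varepsilon/2$ this quantity is $O(R^{0.13-1/6})$. For $t>\varepsilon/2$ it is at most $\sqrt\delta\,\rho|\Delta t|\lesssim\sqrt\delta\,\lambda\lesssim\varepsilon^{20}$.

Since $|\psi'(z_k)-\mu_2|\le r_k\sqrt{W_2}$, it follows that
$$r_k^+\ge(1-o(\alpha))\,r_k+\alpha/(2N_2)\qquad\text{for all }k.$$
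The smallest $r_k$ accounts for at least a third of $N_2$, and it grows by a factor of at least $1+\alpha/6-o(\alpha)$. Hence $N_2^+\le(1-c_3\alpha)N_2$, with $c_3>0$ depending only on $h$. Meanwhile $\log U$ changes by at most $\varepsilon^{-2}\alpha|\Delta t|=o(\alpha)$. ■

We now fix $\Lambda$ as Lemma 5.2 requires. Then $R^2\asymp p\log p$.

### 5.2 Number of dual Newton steps

**Theorem 5.3** *For every $h\in(0,1/2]$ there is $c>0$ such that the following holds for all large $p$. There exist a polytope in $\mathbb R^3$ and $p$ identical central cuts for which the first $cp\log p$ iterates of every $h$-admissible dual run have gap at least $p\log p/2000$. The polytope has $O(p\log p)$ distinct inequalities, one of which is repeated $p^8$ times.*

**Proof** By Lemma 5.1 the run starts at a trapped point with $\int_0^t\rho\le1$. By Lemma 5.2, as long as $t\le1/2$, the iterates remain trapped and each step adds $O(1)$ to this integral. Since $\int_0^{1/2}\rho\ge\eta R^2/160$, the first $cp\log p$ iterates are trapped and have $t\le1/2$.

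At these iterates $\gamma\le2g(1/2)\le\sqrt\varepsilon$. Therefore
$$\tilde\varphi_D\le\varphi_D(y^0)+\tfrac p2\log\varepsilon.$$
Compare with the point $y^0+(0,\varepsilon^{1/4},0)$. There every $s_i$ is larger than at $y^0$, every $r_k$ is unchanged, and $\ell=N_1^0\varepsilon^{1/4}=o(p)$. Its potential is thus at least $\varphi_D(y^0)-o(p)+\frac p4\log\varepsilon$. The difference is at least $p\log R/800-o(p)$, and $\log R\ge\frac12\log p$. ■

Together with Theorem 2.1, this determines the worst case.

**Corollary 5.4** *Fix $\alpha_0,\theta\in(0,1)$ and one of the rules of Lemma 2.3. The worst-case number of dual Newton steps from the optimal restoration point to a $\theta$-center is $\Theta(p\log p)$ as $p\to\infty$, already in dimension three.*

## 6 Transferring the lower bound

### 6.1 The primal Newton method

We homogenize the example. The underlying idea, that a projective change of variables relates the two Newton directions, is classical; see [2].

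**Theorem 6.1** *For every $h\in(0,1/2]$ there is $c>0$ such that the following holds for all large $p$. There exist a polytope with $O(p^8)$ variables and inequalities, and $p$ identical central cuts, for which the first $cp\log p$ iterates of every $h$-admissible primal run with step sizes at most $1$ have gap at least $p\log p/3000$.*

**Proof** Take the example of Theorem 5.3 for the parameter $h/2$. With $\xi=y-y^0$, write its $m$ old slacks as $s/s^0=e+J\xi$, and regard $\gamma$ as a linear form in $\xi$. We have $e^TJ=0$ and $p^8\le m\le2p^8$.

Let $(A',a')$ be a matrix of full row rank whose null space is
$$\{(we+J\xi,\ \gamma(\xi)):\ w\in\mathbb R,\ \xi\in\mathbb R^3\}\subset\mathbb R^{m+1}.$$
It has $m-3$ rows. The null space of $A'$ has dimension three and contains $e$. So $A'$ has full row rank, and $\{y':A'^Ty'\le e\}$ is a polytope with analytic center $0$. We add $p$ copies of the cut $a'^Ty'\le0$.

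By symmetry, the $\beta_j$ are equal throughout the run. Each iterate is then described by a scalar $w>0$ and an interior point $y$ of the dual example:
$$x=w\,s(y)/s^0,\qquad\beta_j=w\,\gamma(y-y^0)/p.$$
Up to an additive constant,
$$\tilde\varphi_P=-m(w-1)+(m+p)\log w+\tilde\varphi_D(y).\tag{17}$$
Because $e^TJ=0$, the primal restoration point corresponds to $w=1$ and the dual restoration point.

Let $\mathcal Q$ be the space of relative dual slack changes at $y$. Let $q\in\mathcal Q$ be the dual Newton direction, with norm $\lambda$. The relative primal direction is the projection of $e-(x,0)$ on $\mathcal Q+\mathbb Re$. Both $(x,0)$ and $e-q$ are orthogonal to $\mathcal Q$. The projection is therefore
$$q_P=q+\omega(e-q),\qquad\omega=1-\frac w{\bar w},\qquad\bar w=\frac{m+p-\lambda^2}m.$$
Thus $\lambda_P^2=\lambda^2+\omega^2(m+p-\lambda^2)$. A primal step of size $\alpha$ moves $y$ by a dual Newton step of size $\hat\alpha$, where
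$$\hat\alpha=\frac{\alpha(1-\omega)}{1+\alpha\omega},\qquad w^+=w(1+\alpha\omega)=(1-\alpha)w+\alpha\bar w(1-\omega^2).$$

Suppose inductively that $y$ is trapped, $t\le1/2$ and $|w-1|\le p^{-9/2}$. Part 3 of Lemma 4.6 gives $\bar w=1+O(p^{-5})$, so $\omega=O(p^{-9/2})$. Since $\alpha\le1$, we get $|w^+-1|\le p^{-9/2}$. Also $\hat\alpha=(1+o(1))\alpha$ and $\lambda_P=\lambda+o(1)$, and the terms of (17) involving $w$ add up to $o(1)$.

The induced dual step therefore satisfies (A1)–(A3) with parameter $h/2$, and Lemma 5.2 continues the induction. By (17), the primal gap is at least the dual gap minus $o(1)$. The result follows as in Theorem 5.3. ■

### 6.2 Occurrence in a run of ACCPM

The upper bound of [4] does not use the way in which the old polytope was generated. Taking this into account would not improve it.

**Theorem 6.2** *For every $h\in(0,1/2]$ there is $c>0$ such that the following holds for all large $p$. There is a run of ACCPM on a cube in $\mathbb R^4$, with exact centers and central cuts, whose second oracle call returns $p$ distinct cuts. After this call, the first $cp\log p$ iterates of every $h$-admissible dual run have gap at least $p\log p/3000$. No bound is claimed on the number of cuts in the first call.*

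**Proof** Fix the example of Theorem 5.3, written as in the previous proof, and let $K$ be a large integer. Use the coordinates $(\xi/K,w)$ on $[-1,1]^4$.

At the origin the oracle returns the $m$ cuts $we+J\xi\ge0$ and $K$ copies of $w\ge0$. The next center is $\xi=0$, $w=w_K$, where $w_K^2=(m+K)/(m+K+2)$. There the oracle returns $p$ distinct cuts, given by linear forms in $\xi$ that tend to $\gamma$ as $K\to\infty$. Any ball in the interior of the resulting polytope serves as the target set.

Write $w=w_K+(1-w_K)\zeta$, and note that $K(1-w_K)\to1$. Up to additive constants, the new potential converges to
$$\tilde\varphi_D(y^0+\xi)+\zeta+\log(1-\zeta).$$
The convergence is uniform, with two derivatives, on compact subsets of the domain of the limit. The old potential converges in the same way. So the restoration direction tends to that of the example, with $\zeta=0$.

The limit has compact superlevel sets, and all the potentials are concave. Hence their maxima converge, and by (A3) all admissible iterates lie in one compact subset of that domain for large $K$.

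Suppose that the conclusion fails for arbitrarily large $K$. Along a subsequence it fails at the same iteration, and $\alpha_0$, the iterates and the step sizes up to that iteration converge. Conditions (A1)–(A3) pass to the limit. In the limiting run $\zeta$ stays at its stationary value $0$. That run is therefore an $h$-admissible run for the example, and it contradicts Theorem 5.3. ■

## 7 Conclusion

The $O(p\log(p+1))$ estimate of Goffin and Vial is exact in order for the dual Newton method with the usual step size rules, and for the primal method when the step sizes are also at most one. Neither the factor $p$ nor the logarithm can be removed by a better analysis. The examples are asymptotic: they require an extremely large $p$ and say nothing about typical behavior.

Three cases remain outside our analysis: the primal-dual scaling, line searches with no upper limit on the step size, and steps much shorter than $1/(1+\lambda)$. The lower limit in (A1) was used only once, to make the second-order term of (8) outweigh the centering term.

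Finally, the bound concerns Newton's method applied to the fixed new potential. It does not restrict schemes that raise the weights of the new cuts gradually, such as the target-following methods described in [9].

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig (2018), "Log-barrier interior point methods are not strongly polynomial", *SIAM Journal on Applied Algebra and Geometry* **2**, 140–178.

[2] D. A. Bayer and J. C. Lagarias (1991), "Karmarkar's linear programming algorithm and Newton's method", *Mathematical Programming* **50**, 291–330.

[3] J.-L. Goffin, Z.-Q. Luo and Y. Ye (1996), "Complexity analysis of an interior cutting plane method for convex feasibility problems", *SIAM Journal on Optimization* **6**, 638–652.

[4] J.-L. Goffin and J.-P. Vial (2000), "Multiple cuts in the analytic center cutting plane method", *SIAM Journal on Optimization* **11**, 266–288. Numbering follows HEC/Logilab Technical Report 98.10, revised October 1999.

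[5] J. E. Mitchell and S. Ramaswamy (2005), "Using selective orthonormalization to update the analytic center after addition of multiple cuts", *Journal of Optimization Theory and Applications* **125**, 431–451.

[6] J. E. Mitchell and M. J. Todd (1992), "Solving combinatorial optimization problems using Karmarkar's algorithm", *Mathematical Programming* **56**, 245–284.

[7] O. Péton and J.-P. Vial (2001), "Multiple cuts with a homogeneous analytic center cutting plane method", HEC/Logilab Technical Report 2001.1, University of Geneva.

[8] M. J. D. Powell (1993), "On the number of iterations of Karmarkar's algorithm for linear programming", *Mathematical Programming* **62**, 153–197.

[9] C. Roos, T. Terlaky and J.-P. Vial (1997), *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, John Wiley & Sons, Chichester.

[10] M. J. Todd and Y. Ye (1996), "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Annals of Operations Research* **62**, 233–252.

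[11] Y. Ye (1997), "Complexity analysis of the analytic center cutting plane method that uses multiple cuts", *Mathematical Programming* **78**, 85–104.
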